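# A characterization of $C^{k,\alpha}$ immersions of several variables, $0<\alpha<1$, via unparametrized curves

Claude

*Autonomous unpublished manuscript*

*Abstract.* A theorem of Bednařík and Pastor recognizes $C^{1,1}$ functions from their restrictions to lines. We study what such a test gives when only the shapes of the image curves are known, and not their parametrizations. Let $N\geqslant2$, $k\geqslant1$ and $0<\alpha<1$. We prove that a continuous injection of an open subset of $\mathbb R^N$ into $\mathbb R^M$ is a $C^{k,\alpha}$ immersion if and only if it takes segments onto locally uniformly $C^{k,\alpha}$ curves. Without the uniformity, it is such an immersion on a dense open set. In the uniform statement the segments may be replaced by $N+1$ continuous fields of uniformly $C^{k,\alpha}$ curves, provided that the fields and their images are in general position. The characterization fails for $\alpha=1$. Locally bounded curvature of the images of segments gives $W^{2,p}_{\rm loc}$ for all $p<\infty$, and it gives $C^{1,1}$ exactly when the Jacobian is locally Lipschitz.

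*Keywords:* $C^{1,1}$ function, $\tilde\ell$-stability, unparametrized curve, web, Journé lemma

*MSC 2020:* 26B05, 26B35, 53A20, 53A60

## 1. Introduction

Bednařík and Pastor [1] showed that a real function $f$ of $N$ variables is $C^{1,1}$ near a point if and only if it is $\tilde\ell$-stable there. This means that its lower Dini directional derivatives satisfy
$$|f^\ell(z;z-y)-f^\ell(y;z-y)|\leqslant L\|z-y\|^2$$
for all nearby $y,z$. The condition concerns the restrictions of $f$ to lines, each taken with its linear parameter. The smoothness criteria of Boman [2] and Journé [9] also differentiate along curves with respect to a prescribed parameter. We ask whether the parameter is needed: can the smoothness of a mapping be read off from the images of lines as point sets? In one variable it cannot, since every homeomorphism of $\mathbb R$ maps segments onto segments. In several variables the fundamental theorem of projective geometry suggests a different answer.

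In what follows $U\subset\mathbb R^N$ is open, $F$ maps $U$ into $\mathbb R^M$, and $k\geqslant1$ is an integer. We write $B(x,r)$ for an open ball and $\partial_v$ for the derivative in the direction $v$. Segments are compact and nondegenerate, and the classes $C^{k,\alpha}$ are understood locally. An immersion is a $C^1$ mapping whose derivative is everywhere injective.

**Definition 1.1.** An *arc* is a continuous injective mapping of a segment into a Euclidean space. Let $0<\alpha\leqslant1$ and $L>0$. A rectifiable arc is a *$(k,\alpha,L)$-arc* if its arclength parametrization $c$ is of class $C^k$, $\|c^{(j)}\|\leqslant L$ for $2\leqslant j\leqslant k$, and $c^{(k)}$ is $\alpha$-Hölder with constant $L$.

This property depends only on the range of the arc, and the original parametrization may be singular. The $(1,1,L)$-arcs are the arcs of curvature at most $L$.

**Definition 1.2.** The mapping $F$ is *geometrically $(k,\alpha)$-stable* at $x_0$ if there are a ball $V$ about $x_0$ and $L>0$ such that the restriction of $F$ to each segment in $V$ is a $(k,\alpha,L)$-arc.

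Reparametrization by arclength shows that every $C^{k,\alpha}$ immersion has this property. Theorem 2.2 gives the converse for continuous $F$, $N\geqslant2$ and $0<\alpha<1$. We derive it from a result on finitely many families of curves, which need not be straight.

**Definition 1.3.** A *field of arcs* on an open set $V\subset\mathbb R^N$ is a continuous mapping $\gamma\colon V\times[-1,1]\to\mathbb R^N$ such that each $\gamma(x,\cdot)$ is an arc with $\gamma(x,0)=x$. We say that $N+1$ vectors are in *general position* if any $N$ of them are linearly independent.

Let $N\geqslant2$ and $0<\alpha<1$. Our main result, Theorem 2.1, says that a continuous mapping is a $C^{k,\alpha}$ immersion if it carries $N+1$ fields of uniformly $C^{k,\alpha}$ arcs to uniformly $C^{k,\alpha}$ arcs, with tangents in general position on both sides. It is an analogue of Journé's lemma in which no differentiability of the mapping along the curves is assumed. Section 3 treats segments in the borderline case $\alpha=1$, and Section 4 treats segments without a uniform bound.

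The closest earlier results known to us are those of Brickell [3], on homeomorphisms preserving the paths of smooth connections, and of Dufour and Jean [8], on homeomorphisms between smooth webs. In both, the curves and their images belong to differentiable families. Here they depend only continuously on the base point, so the constructions made with them are not known to be differentiable. Our polygons are modelled on the closure figures of web geometry. The iteration in Lemma 2.4 follows the compactness method of Caffarelli [4] and Savin [13].

We shall use two classical facts.

**Lemma 1.1** (see [6], [9], [10]). *Let $0<\alpha<1$. A continuous mapping $F$ on a ball $V\subset\mathbb R^N$ is of class $C^{k,\alpha}$ under either of the following conditions.*

(i) *There is $C$ such that for each $x\in V$ some polynomial $P_x$ of degree at most $k$, with coefficients bounded by $C$, satisfies $\|F(y)-P_x(y)\|\leqslant C\|y-x\|^{k+\alpha}$ on $V$.*

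(ii) *The restrictions of $F$ to the segments parallel to $N$ given independent vectors have uniformly bounded $C^{k,\alpha}$ norms.*

**Lemma 1.2** (a consequence of the multiplier theorem [14, Ch. IV]). *Let $\mathcal L$ be a homogeneous second-order differential operator with constant coefficients, acting on $\mathbb R^M$-valued functions, whose symbol is injective at every real $\xi\ne0$. Then $\|D^2u\|_p\leqslant C_p\|\mathcal Lu\|_p$ for $1<p<\infty$ and all smooth $u$ with compact support.*

## 2. Differentiability properties of geometrically stable mappings

In this section $N\geqslant2$, $0<\alpha<1$ and $s=k+\alpha$. We begin with the continuity of tangents.

**Lemma 2.1.** (i) *There are $d_0,C>0$, depending only on $\alpha$ and $L$, such that a $(k,\alpha,L)$-arc of diameter $D<d_0$ has length at most $2D$, and its oriented unit tangents differ from its normalized chord by at most $CD^\alpha$.*

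(ii) *If $c_p$ are $(k,\alpha,L)$-arcs and $c_p(t)$ is continuous in $(p,t)$, then so is the oriented unit tangent of $c_p$ at $c_p(t)$.*

*Proof.* On a subarc of length $\ell\leqslant1$ the tangent varies by at most $L\ell^\alpha$. If $L\ell^\alpha\leqslant\frac12$, the chord has length at least $\ell/2$. This gives (i). For (ii), compare the tangent with the normalized chord over a fixed short parameter interval. That chord is nonzero and continuous in $p$. □

Next we consider families of almost parallel curves. Fix unit vectors $e_0,\dots,e_N\in\mathbb R^N$ in general position with $e_0+\dots+e_N=0$, and let $\pi_i$ be the orthogonal projection onto $e_i^\perp$. Call a $C^k$ function $g$ of one variable *$\theta$-flat* if $\|g^{(j)}\|\leqslant\theta$ for $1\leqslant j\leqslant k$ and $g^{(k)}$ is $\alpha$-Hölder with constant $\theta$. The number $\theta>0$ will always be small.

A *$\theta$-web* on a ball consists of $N+1$ fields of arcs of the form
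$$\gamma_i(x,t)=x+te_i+g_{i,x}(t),\qquad |t|\leqslant1,$$
where $g_{i,x}$ is $\theta$-flat with values in $e_i^\perp$. We call $\gamma_i(x,\cdot)$ the *$i$-curve based at $x$*. A continuous $\mathbb R^N$-valued mapping is *adapted* to the $\theta$-web if it maps each $i$-curve injectively onto a graph $\{re_i+G(r)\colon r\in I\}$, where $I$ is an interval and $G\colon I\to e_i^\perp$ is $\theta$-flat. The identity is adapted.

A *step* of type $i$ is a pair $a=(y,z)$ of points on one $i$-curve whose *size* $|a|=\langle z-y,e_i\rangle$ is positive. For an $\mathbb R^N$-valued mapping $u$ put
$$u[a]=\langle u(z)-u(y),e_i\rangle,\qquad u^\perp[a]=\pi_i(u(z)-u(y)).$$
A *polygon* is a closed chain of $N+1$ consecutive steps, one of each type. The increments of $u$ along its sides add up to zero, and every linear relation among the $e_i$ has equal coefficients. Hence any two sides $a,b$ satisfy
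$$|u[a]-u[b]|\leqslant C\max_c\|u^\perp[c]\|,\tag{2.1}$$
where $c$ runs over the sides and $C=C(N)$. If $F$ is adapted, then $\|F^\perp[c]\|\leqslant\theta|F[c]|$, and therefore
$$F[a]=(1+O(\theta))F[b];\quad\text{in particular}\quad |a|=(1+O(\theta))|b|.\tag{2.2}$$

**Lemma 2.2.** *There is $C=C(N)$ such that the following holds for small $\theta$. Consider the curves of a $\theta$-web based in a ball $D$ of radius $\frac14$ contained in its domain, and let $B(z,C\|y-z\|)\subset D$.*

(i) *Given distinct indices $j_1,\dots,j_N$, one can pass from $z$ to $y$ by following curves of these types, in this order, for times $t_1,\dots,t_N$ with*
$$y-z=\sum_l t_le_{j_l}+O(\theta\|y-z\|).$$
*The first curve may be any $j_1$-curve through $z$.*

(ii) *Let $a=(y,z)$ be a step. On every curve through $z$ there is a step $a'$ starting at $z$ that is linked to $a$ by a chain of at most three polygons: $a$ is a side of the first, $a'$ is a side of the last, and successive polygons share a side.*

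*Proof.* (i) After the first curve, always use the curve based at the point just reached. The final point is $z+Et+R(t)$, where $E$ is the invertible matrix with columns $e_{j_l}$, $R$ is continuous, and $\|R(t)\|\leqslant\theta\sum|t_l|$. For small $\theta$ the mapping $t\mapsto E^{-1}(y-z-R(t))$ sends the closed ball of radius $2\|E^{-1}\|\|y-z\|$ about $0$ into itself. Brouwer's theorem gives the required $t$.

(ii) Let $a$ have type $i$, and apply (i) with the other $N$ indices in any order. Since $y-z=|a|\sum_{j\ne i}e_j+O(\theta|a|)$, all the times are positive. Thus $a$ can be completed to a polygon, with the order of the types and the curve following $a$ prescribed. This proves (ii) if the given curve is not of type $i$.

Otherwise choose distinct $j,l\ne i$, which is possible because $N\geqslant2$. Complete $a$ to a polygon whose side $b$ starting at $z$ has type $j$. Complete $b$ to a polygon whose side $c$ ending at $z$ has type $l$. Finally, complete $c$ to a polygon whose side starting at $z$ lies on the given curve. □

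The next lemma treats the linearized problem.

**Lemma 2.3.** *For each integer $m\geqslant0$ there is $d=d(m,N)$, and for each $\delta>0$ there is $\theta>0$, with the following property. Consider a $\theta$-web on $B(0,2)$ and a continuous $u\colon B(0,4)\to\mathbb R^N$ with $\|u\|\leqslant1$. Suppose that each function $t\mapsto\pi_iu(\gamma_i(x,t))$ is within $\theta$, on $[-1,1]$, of a polynomial of degree at most $m$. Then $\|u-Q\|\leqslant\delta$ on $B(0,1)$ for some polynomial $Q$ of degree at most $d$. If $m=0$, one can take $Q(x)=b+\lambda x$ with $\lambda\in\mathbb R$.*

*Proof.* We first describe the exact solutions. Let $u$ be continuous on $B(0,1)$ and satisfy, in the sense of distributions,
$$\partial_i^{m+1}\pi_iu=0,\qquad i=0,\dots,N,\tag{2.3}$$
where $\partial_i=\partial_{e_i}$. Write $u=\sum_{j=1}^Nu_je_j$. For distinct $j,l\geqslant1$ we have $\partial_l^{m+1}u_j=0$ and $\partial_0^{m+1}(u_j-u_l)=0$. Applying $\partial_j^{m+1}$ to the second equation gives $\partial_j^{m+1}\partial_0^{m+1}u_j=0$. The polynomials
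$$\xi_l^{m+1}\quad(l\ne j),\qquad \xi_j^{m+1}(\xi_1+\dots+\xi_N)^{m+1}$$
have no common zero in $\mathbb C^N\setminus\{0\}$. By the Nullstellensatz, the ideal they generate contains all monomials of some degree $d+1$. So $u$ is a polynomial of degree at most $d$. If $m=0$, then $u_j$ depends only on the $j$th coordinate in the basis $e_1,\dots,e_N$, and $u_j'(x_j)=u_l'(x_l)$. Hence $u(x)=b+\lambda x$.

Now let $u_n$ satisfy the hypotheses for $\theta_n$-webs with $\theta_n\to0$. Every uniform limit of the $u_n$ on $B(0,1)$ satisfies (2.3). Arguing by contradiction, we therefore need only show that the $u_n$ are equicontinuous on the closed unit ball.

The approximating polynomials are bounded by $2$ on $[-1,1]$, so they are Lipschitz with a constant depending only on $m$. Thus every step $c$ satisfies
$$\|u_n^\perp[c]\|\leqslant C(|c|+\theta_n).\tag{2.4}$$
Fix an integer $q$, and take two points of the closed unit ball at a distance $t$ that is small in terms of $q$. By Lemma 2.2 (i) they are joined by at most $N$ steps of size $O(t)$, traversed forwards or backwards. Let $a_1$ be one of these steps.

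Repeated use of Lemma 2.2 (ii) gives consecutive steps $a_1,\dots,a_q$ on the same curve. By (2.2), all the polygons involved have sides of size at most $C_qt$. Then (2.1) and (2.4) give
$$|u_n[a_l]-u_n[a_1]|\leqslant C_q(t+\theta_n),\qquad l\leqslant q.$$
The sum of the $u_n[a_l]$ telescopes, so its absolute value is at most $2$. It follows that
$$|u_n[a_1]|\leqslant 2/q+C_q(t+\theta_n).$$
Together with (2.4), this shows that the values of $u_n$ at our two points differ by at most $2N/q+C_q'(t+\theta_n)$. Since $q$ is arbitrary, $\theta_n\to0$ and each $u_n$ is continuous, equicontinuity follows. □

**Lemma 2.4.** *There are $\varepsilon,\theta>0$, depending only on $N,k,\alpha$, with the following property. If $F\colon B(0,5)\to\mathbb R^N$ is adapted to a $\theta$-web on $B(0,3)$ and $\|F(x)-x\|\leqslant\varepsilon$ for all $x$, then $F$ is a $C^{k,\alpha}$ immersion on $B(0,1)$.*

*Proof.* Let $d=d(k,N)$. There is $C_0$ such that, if a polynomial $Q$ of degree at most $d$ is bounded by $2$ on $B(0,1)$, then its Taylor polynomial $T$ of degree $k$ at $0$ has coefficients bounded by $C_0$, and $\|Q(x)-T(x)\|\leqslant C_0\|x\|^{k+1}$ on $B(0,1)$. Since $s<k+1$, we can fix $\rho\in(0,\frac14)$ with $C_0(4\rho)^{k+1}\leqslant\rho^s/2$. Choose $\varepsilon\leqslant1$ with $C_0\varepsilon/(1-\rho^\alpha)\leqslant1/(2N)$. The number $\theta$ is chosen last.

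Fix $x_1\in B(0,1)$. We construct polynomials $P_j$ of degree at most $k$, starting from $P_0=\mathrm{id}$, such that
$$\|F-P_j\|\leqslant\varepsilon\rho^{js}\quad\text{on }B(x_1,4\rho^j),\tag{2.5}$$
and such that the coefficients of degree $n$ of $P_{j+1}-P_j$, expanded at $x_1$, are bounded by $C_0\varepsilon\rho^{j(s-n)}$. In particular, all coefficients of $P_j-\mathrm{id}$ will be bounded by $1/(2N)$.

Suppose that $P=P_j$ has been found, and put $h=\rho^j$. Let $\gamma$ be the $i$-curve based at a point $x\in B(x_1,2h)$, and let its image under $F$ be the graph of $G$. Denote by $\hat\gamma$ and $\hat G$ the Taylor polynomials of degree $k$ of $\gamma$ at $0$ and of $G$ at $\langle F(x),e_i\rangle$. For $|t|\leqslant h$, with constants depending only on $N$ and $k$, we have
$$\gamma(t)=\hat\gamma(t)+O(\theta h^s),\qquad F(\gamma(t))=P(\hat\gamma(t))+O(h^s)=F(x)+O(h).$$
The nonconstant coefficients of $\hat G$ are $O(\theta)$. Consequently
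$$\pi_iF(\gamma(t))=G(\langle F(\gamma(t)),e_i\rangle)=\hat G(\langle P(\hat\gamma(t)),e_i\rangle)+O(\theta h^s),$$
and so
$$\pi_i(F-P)(\gamma(t))=\hat G(\langle P(\hat\gamma(t)),e_i\rangle)-\pi_iP(\hat\gamma(t))+O(\theta h^s).\tag{2.6}$$
The first two terms on the right are polynomials in $t$ of bounded degree, and their coefficients of degree greater than $k$ are $O(\theta)$. For the first term this follows from the bound on $\hat G$. For the second it holds because $\deg P\leqslant k$ and $\hat\gamma$ is affine up to coefficients $O(\theta)$. Discarding these coefficients changes (2.6) by $O(\theta h^{k+1})$.

Now put
$$u(x)=\frac{(F-P)(x_1+hx)}{\varepsilon h^s},\qquad x\in B(0,4).$$
Then $\|u\|\leqslant1$, and the rescaled curves form a $\theta$-web on $B(0,2)$. Along each of its $i$-curves, $\pi_iu$ is within $O(\theta/\varepsilon)$ of a polynomial of degree at most $k$. If $\theta$ is small enough, independently of $j$ and $x_1$, Lemma 2.3 gives a polynomial $Q$ with $\|u-Q\|\leqslant\rho^s/2$ on $B(0,1)$. Its Taylor polynomial $T$ satisfies $\|u-T\|\leqslant\rho^s$ on $B(0,4\rho)$. Therefore
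$$P_{j+1}(x)=P(x)+\varepsilon h^sT((x-x_1)/h)$$
has the required properties.

The $P_j$ converge to a polynomial $P_{x_1}$. Summing the bounds on the coefficients gives $\|P_{x_1}-P_j\|\leqslant C\rho^{js}$ on $B(x_1,4\rho^j)$. By (2.5), $\|F(x)-P_{x_1}(x)\|\leqslant C\|x-x_1\|^s$ on $B(0,1)$, with $C$ independent of $x_1$. Lemma 1.1 (i) shows that $F$ is $C^{k,\alpha}$. Finally, $DF(x_1)=DP_{x_1}(x_1)$ is within $\frac12$ of the identity, so it is invertible. □

We can now prove the main result.

**Theorem 2.1.** *Let $N\geqslant2$, $0<\alpha<1$, and let $F\colon U\to\mathbb R^M$ be continuous. Let $\gamma_0,\dots,\gamma_N$ be fields of arcs on a neighborhood of $x_0$, with values in $U$. Suppose that*

(i) *for some $L$, all the $\gamma_i(x,\cdot)$ and $F\circ\gamma_i(x,\cdot)$ are $(k,\alpha,L)$-arcs;*

(ii) *the tangents $v_i$ of $\gamma_i(x_0,\cdot)$ at $x_0$ are in general position, and so are the tangents $\tau_i$ of $F\circ\gamma_i(x_0,\cdot)$ at $F(x_0)$.*

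*Then $F$ is a $C^{k,\alpha}$ immersion on a neighborhood of $x_0$.*

*Proof.* The linear maps $\Lambda\colon\mathbb R^M\to\mathbb R^N$ for which the $\Lambda\tau_i$ are in general position form a dense open set. By Lemma 2.1, each such $\Lambda F$ satisfies the hypotheses after the arcs and the neighborhood are shrunk. Finitely many such $\Lambda$ span all linear maps, so it suffices to treat $M=N$. After affine changes of coordinates in the source and in the target, we may assume that $x_0=0=F(0)$ and that $v_i$ and $\tau_i$ are parallel to $e_i$.

By Lemma 2.1, for $(x,t)$ near $(0,0)$ the arcs $\gamma_i(x,\cdot)$ and their images are graphs over $\mathbb Re_i$ of functions with small first derivative. By the inverse function theorem these functions have uniformly bounded $C^{k,\alpha}$ norms. The graph parametrizations depend continuously on $x$, since they are obtained by inverting a continuous family of strictly monotone functions. Dilating a graph by $1/h$ multiplies the $j$th derivative by $h^{j-1}$, and the Hölder constant of the $k$th by $h^{s-1}$. We obtain:

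(∗) For each $\theta>0$ and all sufficiently small $h>0$ and $\mu\ne0$, the fields dilated by $1/h$ yield a $\theta$-web on $B(0,3)$ to which $x\mapsto F(hx)/\mu$ is adapted.

It remains to find a rescaling of $F$ close to the identity. Put $\omega(h)=\sup_{B(0,h)}\|F\|>0$. We claim that
$$\omega(4h)\leqslant C\omega(h)\quad\text{for all small }h.\tag{2.7}$$
Fix a large integer $K=K(N)$, and then $\theta$ small in terms of $K$. After a fixed rescaling, $F$ is adapted to a $\theta$-web.

Let $a,b$ be small steps near $0$ such that $b$ starts where $a$ ends and $|b|\leqslant2K|a|$. By Lemma 2.2 (ii) and (2.2), the curve of $b$ carries $4K$ consecutive steps, beginning where $b$ begins, each of size at least $|a|/2$ and with $|F[\,\cdot\,]|\leqslant2|F[a]|$. They cover $b$. Since $\langle F,e_i\rangle$ is monotone along every $i$-curve, we get
$$|F[b]|\leqslant8K|F[a]|.\tag{2.8}$$

Let $\|x\|<4h$. On the $0$-curve based at the origin, take the step $a_{-1}$ of size $h/2$ ending at $0$ and the step $a_0$ of size $Kh$ starting at $0$. Join the end of $a_0$ to $x$ by Lemma 2.2 (i), using the types $1,\dots,N$. As $-e_0=e_1+\dots+e_N$, all the times lie in $[Kh/2,2Kh]$. So they define steps $a_1,\dots,a_N$. We have $|F[a_{-1}]|\leqslant\omega(h)$, and (2.8) applies to each consecutive pair. Hence
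$$\|F(x)\|\leqslant2\sum_{l=0}^N|F[a_l]|\leqslant C\omega(h),$$
which proves (2.7).

By (∗), Lemma 2.3 with $m=0$ applies to $u_h(x)=F(hx)/\omega(4h)$, with an error tending to zero as $h\to0$. Since $u_h(0)=0$, there are bounded numbers $\lambda_h$ such that $u_h(x)-\lambda_hx\to0$ uniformly on $B(0,1)$. By (2.7), $|\lambda_h|$ is bounded away from zero for small $h$. Therefore the mappings
$$x\mapsto\frac{5F(hx/5)}{\lambda_h\,\omega(4h)}$$
converge to the identity uniformly on $B(0,5)$. By (∗), they satisfy the hypotheses of Lemma 2.4 when $h$ is small, and the theorem follows. □

When all directions are available, general position is automatic.

**Theorem 2.2.** *Let $N\geqslant2$ and $0<\alpha<1$. A continuous mapping $F\colon U\to\mathbb R^M$ is geometrically $(k,\alpha)$-stable at $x_0$ if and only if it is a $C^{k,\alpha}$ immersion on a neighborhood of $x_0$.*

*Proof.* The "if" part was noted in the introduction. Conversely, let $F$ be geometrically $(k,\alpha)$-stable at $x_0$. For unit vectors $v$ and a small $r>0$, consider the fields $\gamma_v(x,t)=x+rtv$. Let $\tau(v)$ be the oriented unit tangent of $F\circ\gamma_v(x_0,\cdot)$ at $F(x_0)$. The mapping $\tau$ is odd, and it is continuous by Lemma 2.1.

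Its range is not contained in a finite union of subspaces of dimension at most $N-1$. Otherwise we could choose a linear map $\Lambda\colon\mathbb R^M\to\mathbb R^{N-1}$ injective on each of them. Then $\Lambda\tau$ would be an odd continuous map of $S^{N-1}$ into $\mathbb R^{N-1}\setminus\{0\}$, contrary to the Borsuk–Ulam theorem.

Choose $v_0,\dots,v_N$ successively. At each stage, the vectors $v$ for which $\tau(v)$ avoids all spans of at most $N-1$ earlier $\tau(v_i)$ form a nonempty open subset of the sphere. In it we pick a vector that also avoids all spans of at most $N-1$ earlier $v_i$. Theorem 2.1 applies to the fields $\gamma_{v_i}$. □

**Corollary 2.1.** *Let $N\geqslant2$, $k\geqslant2$, $0<\alpha<1$, and let $g,g'$ be Riemannian metrics of class $C^{k-1,\alpha}$ on open sets $U,U'\subset\mathbb R^N$. If $k=2$, assume that the geodesics of $g$ are determined by their initial data. Then every homeomorphism $F\colon U\to U'$ that maps geodesic arcs onto geodesic arcs, as sets, is a $C^{k,\alpha}$ diffeomorphism.*

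*Proof.* By the geodesic equation, geodesic arcs of either metric that lie in a compact set are uniformly $C^{k,\alpha}$. By uniqueness, $\gamma_v(x,t)=\exp_x(rtv)$ is continuous in $(v,x,t)$ and satisfies $\gamma_{-v}(x,t)=\gamma_v(x,-t)$. The preceding proof applies to these fields without change. □

This is the regularity known for isometries of such metrics [5].

## 3. Images of bounded curvature

The paper [1] concerns $\alpha=1$. For this exponent Theorem 2.2 is false.

**Example 3.1.** Near the origin let $F(x)=x+x_1^k\,x\log\|x\|$, with $F(0)=0$. This is a $C^k$ diffeomorphism, and for unit vectors $v$ and $x\ne0$,
$$\partial_vF(x)=v+O\big(\|x\|\,|\log\|x\||\big),\qquad \partial_v^{k+1}F(x)=(k+1)!\,v_1^k\,v\log\|x\|+O(1).$$
So $F$ is not $C^{k,1}$. However, the component of $\partial_v^{k+1}F$ orthogonal to $\partial_vF$ is bounded. The first $k$ arclength derivatives of the unit tangent $\partial_vF/\|\partial_vF\|$ involve only this component and derivatives of $F$ of order at most $k$. Lines through the origin are mapped into themselves. Thus $F$ is geometrically $(k,1)$-stable at $0$.

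For $k=1$ we can identify the obstruction exactly. Let $J=(\det DF^{\mathsf T}DF)^{1/2}$ be the Jacobian of an immersion $F$, and put
$$S_F(v)=\partial_v^2F-\frac2{N+1}\,(\partial_v\log J)\,\partial_vF.$$
For $M=N$ this is essentially the projective Schwarzian derivative, see [12].

**Theorem 3.1.** *Let $N\geqslant2$ and let $F\colon U\to\mathbb R^M$ be continuous. The following are equivalent.*

(i) *$F$ is geometrically $(1,1)$-stable at every point of $U$.*

(ii) *$F$ is an immersion, $F\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and the coefficients of $S_F$ belong to $L^\infty_{\rm loc}$.*

*Such a mapping is $C^{1,1}$ if and only if $J$ is locally Lipschitz.*

*Proof.* Assume (i). By Theorem 2.2, $F$ is a $C^{1,1/2}$ immersion. Work near a point $x_0$. For a unit vector $v$ write $\partial_vF=\sigma\tau$ with $\sigma=\|\partial_vF\|$. Uniformly in $v$, the functions $\sigma$ and $\tau$ are $\frac12$-Hölder and $\partial_v\tau$ is bounded. As in the commutator estimate of [7], write
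$$\sigma(y)\tau(y)=\sigma(y)\tau(x)+\sigma(x)(\tau(y)-\tau(x))+O(\|y-x\|).$$
Let $F_\varepsilon=F*\eta_\varepsilon$ be a standard mollification. Integrating this identity against $(\partial_v\eta_\varepsilon)(x-y)$ gives
$$\operatorname{dist}\big(\partial_v^2F_\varepsilon(x),\,\mathbb R\,\partial_vF(x)\big)\leqslant C,\tag{3.1}$$
with $C$ independent of $\varepsilon$, $x$ and $v$.

For an injective linear map $A$, let $E_A$ be the space of quadratic maps $v\mapsto\varphi(v)Av$, where $\varphi$ is a linear functional. Every quadratic map $Q$ with $Q(v)\in\mathbb RAv$ for all $v$ lies in $E_A$. Indeed, $Q=AR$ with $v_iR_j(v)=v_jR_i(v)$, so $R_i(v)/v_i$ is a linear form independent of $i$. Hence the seminorms $\operatorname{dist}(Q,E_A)$ and $\sup_{\|v\|=1}\operatorname{dist}(Q(v),\mathbb RAv)$ are equivalent. The constants are uniform for $A$ near $A_0=DF(x_0)$, because then $A=TA_0$ with $T$ near the identity. So (3.1) gives
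$$\operatorname{dist}\big(D^2F_\varepsilon(x),E_{DF(x)}\big)\leqslant C.\tag{3.2}$$

Let $\Pi$ be a projection with kernel $E_{A_0}$. Then
$$\|\Pi D^2F_\varepsilon(x)\|\leqslant C+C\|DF(x)-A_0\|\,\|D^2F_\varepsilon(x)\|.\tag{3.3}$$
The operator $\Pi D^2$ has injective symbol. Indeed, if $\xi\ne0$ and $\langle\xi,v\rangle^2a\in\mathbb RA_0v$ for all $v$, then two independent vectors $v$ not orthogonal to $\xi$ give $a=0$.

Apply Lemma 1.2 to $\chi F_\varepsilon$, where $\chi$ is a smooth cut-off equal to $1$ near $x_0$. If its support is small enough, the last term of (3.3) can be absorbed. The terms containing derivatives of $\chi$ are bounded independently of $\varepsilon$. Thus $\|D^2(\chi F_\varepsilon)\|_p$ is bounded. As $x_0$ and $p$ were arbitrary, $F\in W^{2,p}_{\rm loc}$ for all $p<\infty$.

Letting $\varepsilon\to0$ in (3.2) and polarizing, we find for almost every $x$ a linear functional $\varphi$ such that, for unit vectors $v,w$,
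$$\partial_v\partial_wF=\varphi(v)\,\partial_wF+\varphi(w)\,\partial_vF+O(1).\tag{3.4}$$
With $A=DF$ it follows that
$$\partial_v\log J=\operatorname{tr}\big((A^{\mathsf T}A)^{-1}A^{\mathsf T}\partial_vA\big)=(N+1)\varphi(v)+O(1).$$
Substituting this in (3.4) proves (ii).

Conversely, (ii) bounds the component of $\partial_v^2F$ orthogonal to $\partial_vF$. So $\partial_v\tau$ is locally bounded, uniformly in $v$. Since $\tau$ is continuous, it is locally Lipschitz on every line parallel to $v$, with a uniform constant. As $F$ is an immersion, (i) follows. The last assertion is immediate from the formula for $S_F$. □

In particular, a volume-preserving homeomorphism between open subsets of $\mathbb R^N$, $N\geqslant2$, is a $C^{1,1}$ diffeomorphism exactly when it takes segments to arcs of locally uniformly bounded curvature. For graphs the obstruction also disappears.

**Corollary 3.1.** *Let $N\geqslant2$ and let $f$ be a real function on a ball $V\subset\mathbb R^N$. Suppose that the restriction of $x\mapsto(x,f(x))$ to each segment in $V$ is an arc of curvature at most $L$. Then $f$ is $C^{1,1}$ on $V$.*

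*Proof.* We first show that $f$ is continuous. Consider its graph over a segment of length at most $\delta\leqslant1/(2L)$, and let $\vartheta$ be the angle of inclination. The curvature bound makes $\sin\vartheta$ an $L$-Lipschitz function on the segment. So either $f$ is monotone there, or $\vartheta$ vanishes somewhere and the oscillation of $f$ is at most $\delta$. By induction on faces, the values of $f$ on a simplex of diameter $\delta$ lie within $N\delta$ of the interval spanned by its values at the vertices. Shrinking a simplex homothetically to an interior point and using continuity along lines, we get continuity at that point.

Now Theorem 3.1 applies to $F(x)=(x,f(x))$. The first $N$ components of (3.4) show that $\varphi$ is locally bounded. Hence so is $D^2f$. □

Along a line, $\tilde\ell$-stability bounds $|f''|$. The corollary requires only a bound on $|f''|(1+f'^2)^{-3/2}$, and its hypothesis allows vertical tangents. It is false for $N=1$, as $f(t)=t^{1/3}$ shows.

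## 4. Mappings without a uniform bound

**Theorem 4.1.** *Let $N\geqslant2$, $0<\alpha<1$, and let $F\colon U\to\mathbb R^M$ be continuous. Suppose that the restriction of $F$ to each segment in $U$ is a $(k,\alpha,L)$-arc, with $L$ depending on the segment. Then $F$ is a $C^{k,\alpha}$ immersion on a dense open subset of $U$.*

*Proof.* We may assume that $U$ is a ball, and we need only find one nonempty open set on which the conclusion holds. Identify segments with ordered pairs of distinct points of $U$. Let $Z_L$ be the set of segments on which $F$ is a $(k,\alpha,L)$-arc of length at most $L$.

This set is closed. Indeed, along a convergent sequence in $Z_L$ the arclength functions are equicontinuous by Lemma 2.1 (i). A subsequence of them converges uniformly, and the arclength parametrizations converge in $C^k$. The limiting arclength function is strictly increasing, because $F$ is injective on the limiting segment.

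By Baire's theorem, the union $\mathcal O$ of the interiors of the $Z_L$ is dense. Call $(x,v)$ *good* if $x$ is an inner point of a segment from $\mathcal O$ with unit direction $v$. The good pairs form an open set. By Lemma 2.1, the oriented unit tangent $\tau(x,v)$ of the image arc is continuous on it. Choose a ball $V$ and a small open spherical cap $\Gamma$ such that all pairs in $V\times\Gamma$ are good.

*Case 1: $\tau(x_0,\cdot)$ is nonconstant on $\Gamma$ for some $x_0\in V$.* Then it takes infinitely many values on some arc of a great circle in $\Gamma$. So there are coplanar $v_0,v_1,v_2\in\Gamma$ for which the $\tau(x_0,v_i)$ are pairwise independent. This persists when $x_0$ moves in a small ball $V'$ and the triple is slightly rotated.

Apply Theorem 2.1, in dimension two, to the restrictions of $F$ to the corresponding planes. It shows that $F$ is a $C^{k,\alpha}$ function of the linear parameter on every segment in $V'$ with direction near $v_0$. By Baire's theorem again, the $C^{k,\alpha}$ norms are bounded on a nonempty open set of such segments. Lemma 1.1 (ii) now shows that $F$ is $C^{k,\alpha}$ on some ball. Since $F$ is injective, the constant rank theorem shows that the maximal rank of $DF$ on this ball is $N$. This gives the required open set.

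*Case 2: $\tau(x,v)=\tau(x)$ for all $(x,v)\in V\times\Gamma$.* We show that this is impossible. Shrinking $V$, choose a vector $b$ with $\langle\tau,b\rangle\geqslant\frac12$ on $V$. Put
$$f=\langle F,b\rangle,\qquad w=\tau/\langle\tau,b\rangle.$$
Along segments with direction in $\Gamma$, the function $f$ is strictly increasing and $dF=w\,df$ as Stieltjes measures. By Fubini's theorem, the distributions $\partial_vf$ are measures and $\partial_vF=w\,\partial_vf$ for $v\in\Gamma$. By linearity the same holds for every $v$.

Let $(x,v)$ be any good pair with $x\in V$. Near $x$ we have, in the same way, $\partial_vF=\tau(\cdot,v)\,\nu$ for a positive measure $\nu$ of full support. Hence $\tau(\cdot,v)=\langle\tau(\cdot,v),b\rangle w$ holds $\nu$-almost everywhere, and by continuity it holds at $x$. In particular $\langle\tau(x,v),b\rangle\ne0$. So $f$ is monotone on each segment from $\mathcal O$ that lies in $V$. By density it is monotone on every segment in $V$.

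Fix $e\in\Gamma$. By Lebesgue's theorem there is $x_0\in V$ such that $t\mapsto f(x_0+te)$ is differentiable at $0$. Let $c=f(x_0)$. The subsets $\{f<c\}$ and $\{f>c\}$ of $V$ are open and convex, and $x_0$ lies in the closure of both. A hyperplane $H$ separating them passes through $x_0$, and $f=c$ on $H\cap V$.

For $y\in H$ near $x_0$, the point $y+te$ is the midpoint of $x_0+2te$ and $2y-x_0\in H$. So for small $t>0$,
$$0\leqslant f(y+te)-c\leqslant f(x_0+2te)-c\leqslant Ct.$$
Choose $u\ne0$ parallel to $H$ and so small that the direction of $e+u$ lies in $\Gamma$. Put $z=y+tu+te$. The segments $[y,z]$ and $[y+tu,z]$ both have directions in $\Gamma$, and $f$ increases on both by the same amount $f(z)-c\leqslant Ct$. Integrating $dF=w\,df$ over them and using the continuity of $w$, we obtain
$$F(y+tu)-F(y)=o(t)\qquad(t\to0+).$$
This holds for every $y\in H$ near $x_0$. Hence $F$ is constant on a segment parallel to $u$, a contradiction. □

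**Remark 1.** In Theorem 2.1, $N$ fields do not suffice. For arbitrary homeomorphisms $\phi_i$ of $\mathbb R$, the mapping $x\mapsto(\phi_1(x_1),\dots,\phi_N(x_N))$ preserves the coordinate lines. Next, the homeomorphism $(x_1,x_2)\mapsto(x_1^{1/3},x_2)$ maps every line onto a smooth curve, with locally uniform bounds when the slopes are bounded, yet it is not differentiable where $x_1=0$. So general position of the image tangents cannot be omitted from Theorem 2.1, and the dense open set in Theorem 4.1 need not be all of $U$.

**Remark 2.** Le Roux and Wolff [11] showed that a homeomorphism of a surface can preserve the class of smooth curves without being a diffeomorphism. Theorem 4.1, applied in charts, shows that for every finite $k$ such a homeomorphism is a $C^k$ diffeomorphism on a dense open set, which may depend on $k$.
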